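# Two-Sided Abstract Convexity and Matrix Games

Claude

*Autonomous unpublished manuscript*

A function which is convex together with its negative is affine. This paper asks what becomes of that fact in abstract convexity with respect to min-type functions. Let $f:\mathbb R^n\to\mathbb R$ be $\mathcal H_k$-convex and let $-f$ be $\mathcal H_m$-convex. We prove that, whatever $n$ is, near each point of a dense open set $f$ is a linear function plus a function of at most $km-1$ linear forms (Theorem 3.2). This number is sharp unless $km=2$. If it cannot be lowered at any point of some nonempty open set, then $f-f(0)$ is, on all of $\mathbb R^n$, the value of a ratio game whose $m\times k$ matrix depends linearly on $x$ (Theorem 5.1). The same number of forms suffices globally when $(k-1)(m-1)\le2$, and for all other pairs there is no global bound independent of $n$ (Theorem 6.1). For linear-along-lines $\mathcal L_k^0$-convex functions we obtain a smaller local bound, which is sharp for $k\le3$ and has the right order of growth (Theorem 7.1).

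*Keywords:* Abstract convexity, min-type functions, $\mathcal H_k$-convexity, linear-along-lines functions, exhausters, matrix games

*2020 Mathematics Subject Classification:* 49J52, 52A01, 91A05

## 1. Introduction

A function is $\mathcal H_k$-convex, in the sense of Rubinov [8], if it is a supremum of functions of the form $\min_{1\le i\le k}\langle l_i,x\rangle-c$. For $k=1$ this is ordinary convexity, so $f$ and $-f$ both have the property only if $f$ is affine. When $k$ reaches the dimension of the space, this rigidity is lost. Every continuous positively homogeneous (PH) function on $\mathbb R^n$ is $\mathcal H_{n+1}$-convex together with its negative [8]. Crespi, Ginchev, Rocca and Rubinov [2, 3] studied the case $k=n$. By [2, Theorem 6.1], every Lipschitz linear-along-lines function is $\mathcal H_n$-convex, and even $\mathcal H_n^0$-convex, together with its negative.

We consider the range between these extremes. *If $f$ is $\mathcal H_k$-convex and $-f$ is $\mathcal H_m$-convex, with $k,m$ fixed and $n$ arbitrary, how far from affine can $f$ be?* We measure this by the rank of $f$, the least $r$ such that $f$ is a linear function plus a function of $r-1$ linear forms. The main result is the following.

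*Near each point of a dense open set the rank of such a function is at most $km$. If the local rank equals $km$ throughout some nonempty open set, then*
$$f(x)=f(0)+\max_{p\in P}\min_{q\in Q}\frac{p^{\top}(Tx)\,q}{p^{\top}Rq}\qquad\text{for all }x\in\mathbb R^n,$$
*where $T:\mathbb R^n\to\mathbb R^{m\times k}$ is linear, $P$ and $Q$ are compact and convex, and $p^\top Rq>0$ on $P\times Q$.*

Thus a purely local extremal property forces $f$ to be globally the value of a game, of the kind occurring in von Neumann's growth model [7]. No smoothness, calmness or attainment of the suprema is assumed.

Section 2 introduces the notions of rank and the dual objects used in the proofs. Section 3 proves the bound $km$, and Section 4 shows that games attain it when $km\ne2$. Section 5 proves that only games do so. In Section 6 we determine the pairs $(k,m)$ for which a global bound exists. Section 7 treats the refined notion of $\mathcal L_k^0$-convexity from [2].

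The closest earlier work on two-sided representations concerns the exhausters of Demyanov [4]. Gorokhovik and Trafimovich [5] proved that every continuous PH function is both the sup-inf and the inf-sup of one two-index family of linear functions. We use their separation argument, but their theorem involves no restriction on dimensions and gives the family no bilinear structure.

The counting in Section 3 adapts the proof that the decision tree depth of a Boolean function is at most the product of its two certificate complexities; see [1], and Zhang, Shi [9] for linear queries over $\mathbb F_2$. A Boolean function with ordinary certificates of bounded size depends on boundedly many variables, and Section 6 shows that the analogue of this fails here. Step 2 in Section 5 uses the classical description of a Segre variety by transversals (see [6] for background). To our knowledge the question above has not been considered before.

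## 2. Preliminaries

All functions in this paper are finite. A function is *linear-along-lines* if $f(\lambda x)=\lambda f(x)$ for all real $\lambda$. We write $\operatorname{med}$ for the median of three numbers.

### 2.1. Abstract convexity from both sides

The set $\mathcal L_k$ consists of the functions $\ell(x)=\min_{1\le i\le k}\langle l_i,x\rangle$, and $\mathcal H_k$ consists of the functions $\ell-c$ with $c\in\mathbb R$. A function is $\mathcal L_k$-convex ($\mathcal H_k$-convex) if at each point $x^0$ it is the supremum of its minorants from $\mathcal L_k$ ($\mathcal H_k$). A PH function is $\mathcal L_k$-subdifferentiable if the supremum over $\mathcal L_k$ is always attained. As in [2], a superscript $0$ means that at $x^0$ only minorants with $\langle l_1,x^0\rangle=\dots=\langle l_k,x^0\rangle$ are admitted.

Denote by $\mathcal A_{k,m}$ the class of functions $f:\mathbb R^n\to\mathbb R$, with $n$ arbitrary, such that $f$ is $\mathcal L_k$-convex and $-f$ is $\mathcal L_m$-convex. This class grows with $k$ and $m$.

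**Proposition 2.1.** *A function $f$ is $\mathcal H_k$-convex with $-f$ being $\mathcal H_m$-convex if and only if $f-f(0)\in\mathcal A_{k,m}$. The members of $\mathcal A_{k,m}$ are continuous and PH.*

*Proof.* Under the first condition both $f$ and $-f$ are lower semicontinuous and convex along rays. Hence $g=f-f(0)$ is continuous and PH. If $\ell-c\le\pm g$, then $c\ge0$, and homogeneity gives $\ell\le\pm g$. So the constants can be dropped. The converse is immediate. □

We need two sufficient conditions for subdifferentiability. The second is the simplex construction of [2, Theorem 6.1], with a subspace in place of a line.

**Lemma 2.2.** *a) If $C\subset\mathbb R^n$ is nonempty and compact, and its affine hull has dimension at most $k-1$, then $x\mapsto\min_{l\in C}\langle l,x\rangle$ is $\mathcal L_k$-subdifferentiable.*

*b) If a Lipschitz PH function $f$ is linear on a subspace $E$ of codimension at most $k-1$, then $f$ and $-f$ are $\mathcal L_k^0$-subdifferentiable at each point of $E$.*

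*Proof.* a) Given $x^0$, enclose $C$ in a simplex which lies in its affine hull and on which $\langle\cdot,x^0\rangle$ has the same minimum as on $C$. The vertices give the required minorant.

b) Let $L$ be a Lipschitz constant and $\pi$ the orthogonal projection onto $E$. Choose $u_1,\dots,u_k\in E^\perp$ whose convex hull contains the ball of radius $L$ about the origin in $E^\perp$. Then
$$\pm f(x)\ge\pm f(\pi x)-L\|x-\pi x\|\ge\min_i\big(\pm f(\pi x)+\langle u_i,x\rangle\big).$$
All the linear functions on the right equal $\pm f$ on $E$. □

### 2.2. Local, generic and global rank

We say that $f$ has rank at most $r\ge1$ on a set $O$ if there are vectors $l_1,\dots,l_r$ and a function $\varphi$ such that
$$f(x)=\langle l_1,x\rangle+\varphi(\langle l_2,x\rangle,\dots,\langle l_r,x\rangle),\qquad x\in O.\tag{1}$$
The least such $r$ for $O=\mathbb R^n$ is the *global rank* $\operatorname{Rk}f$. The least $r$ over all neighbourhoods $O$ of $x^0$ is the *local rank* $\operatorname{rk}f(x^0)$. The *generic rank* $\operatorname{grk}f$ is the least $r$ for which the open set $\{x\mid\operatorname{rk}f(x)\le r\}$ is dense. Clearly $\operatorname{grk}f\le\operatorname{Rk}f\le n+1$.

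If (1) holds on an open set, then the vectors $(\nabla f(x),1)$, taken at the points of differentiability in that set, span a space of dimension at most $r$. This will give our lower bounds on ranks.

### 2.3. Lower and upper sets

Let $f\in\mathcal A_{k,m}$. In $\mathbb R^{n+1}=\mathbb R^n\times\mathbb R$ put
$$F(x,t)=f(x)+t,\qquad e=(0,1),\qquad\Pi=\mathbb R^n\times\{1\}.$$
A *lower set* is the convex hull $A$ of at most $k$ points of $\Pi$ such that $\min_{a\in A}\langle a,\cdot\rangle\le F$. An *upper set* is the convex hull $B$ of at most $m$ points of $\Pi$ such that $\max_{b\in B}\langle b,\cdot\rangle\ge F$. Their linear spans are denoted by $U_A$ and $V_B$, so that $\dim U_A\le k$ and $\dim V_B\le m$. By hypothesis,
$$F(z)=\sup_A\min_{a\in A}\langle a,z\rangle=\inf_B\max_{b\in B}\langle b,z\rangle.\tag{2}$$
A lower and an upper set cannot be strictly separated. Hence
$$A\cap B\ne\emptyset\quad\text{for every lower set }A\text{ and every upper set }B.\tag{3}$$
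Since $0\notin\Pi$, this implies $U_A\cap V_B\ne\{0\}$.

The function $f^\vee(x)=-f(-x)$ belongs to $\mathcal A_{m,k}$ and has the same generic and global rank as $f$. Its lower sets are the upper sets of $f$, and conversely. Arguments "by symmetry" refer to this function.

By (2), the open cones
$$C_A=\{z\mid\min_{a\in A}\langle a,z\rangle>0\},\qquad D_B=\{z\mid\max_{b\in B}\langle b,z\rangle<0\}$$
have unions $\{F>0\}$ and $\{F<0\}$ respectively. For a subspace $W\subset\mathbb R^{n+1}$, we call $(z^+,z^-)$ a *$W$-pair* if $F(z^+)>0>F(z^-)$ and $z^+-z^-\in W^\perp$.

**Lemma 2.3.** *a) If $(z^+,z^-)$ is a $W$-pair with $z^+\in C_A$ and $z^-\in D_B$, then $A\cap B\cap W=\emptyset$.*

*b) If $\operatorname{rk}f(x^0)>\dim W$, then every open ball centred at $z^0=(x^0,-f(x^0))$ contains a $W$-pair. If $\operatorname{Rk}f>\dim W$, then a $W$-pair exists.*

*c) If $W$ contains all lower sets, or all upper sets, then $\operatorname{Rk}f\le\dim W$.*

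*Proof.* a) Each $c\in A\cap B$ satisfies $\langle c,z^+-z^-\rangle>0$.

b) Suppose that such a ball contains no $W$-pair. The points $z^0\pm\varepsilon e$ show that $e\notin W^\perp$. So $W$ has a basis $w_1=(l_1,1)$, $w_2=(l_2,0),\dots,w_r=(l_r,0)$.

Let $z,z'$ be close to $z^0$ with $z-z'\in W^\perp$. If $F(z)>s>F(z')$, then $s$ is small and $(z-se,z'-se)$ is a $W$-pair in the ball. Hence $F(z)=F(z')$. Thus near $z^0$ the function $F$ depends only on $\langle w_1,z\rangle,\dots,\langle w_r,z\rangle$. Substituting $t=\langle w_1,z^0\rangle-\langle l_1,x\rangle$ in $f(x)=F(x,t)-t$ gives (1) near $x^0$, a contradiction. For the second assertion, replace the ball by the whole space.

c) By a) and (3) there is no $W$-pair, and b) applies. □

## 3. The generic rank: an upper bound

Fix $f\in\mathcal A_{k,m}$, put $\rho=\operatorname{grk}f$, and choose a nonempty open set $O$ on which $\operatorname{rk}f\ge\rho$. A *window* is an open subset $\Omega$ of $O\times\mathbb R$ containing a zero of $F$. A lower set $A$ is *active* in $\Omega$ if $C_A$ meets $\Omega$, and an upper set $B$ is active if $D_B$ meets $\Omega$. Since $F$ takes both signs in a window, every window has active sets of both kinds.

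We say that $(W,\Omega)$ *has level $j$* if $\dim(V_B\cap W)\ge j$ for all upper sets $B$ active in $\Omega$.

**Lemma 3.1.** *Let $(W,\Omega)$ have level $j$ and let $\dim W<\rho$. Then there is a window $\Omega'\subset\Omega$ with the following property: for every lower set $A$ active in $\Omega'$ there is a window $\Omega_A$ such that $(W+U_A,\Omega_A)$ has level $j+1$.*

*Consequently, if $(W,\Omega)$ has level $m$, then $\dim W\ge\rho$.*

*Proof.* Let $K\subset\Omega$ be an open ball centred at a zero of $F$. By Lemma 2.3 b) it contains a $W$-pair. The open set
$$\Omega'=K\cap\big((K\cap\{F<0\})+W^\perp\big)$$
contains the segment joining this pair, so it is a window.

Let $A$ be active in $\Omega'$ and take $z\in C_A\cap\Omega'$. There is $z'\in K$ such that $(z,z')$ is a $W$-pair. The open set $\Omega_A=K\cap(C_A+W^\perp)$ contains the segment $[z,z']$, so it is a window too.

If $B$ is active in $\Omega_A$, then some $W$-pair lies in $C_A\times D_B$. By (3) and Lemma 2.3 a), the space $U_A\cap V_B$ contains a vector outside $W$. Since $B$ is also active in $\Omega$,
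$$\dim\big(V_B\cap(W+U_A)\big)>\dim(V_B\cap W)\ge j.$$
The last assertion follows because level $m+1$ is impossible. □

**Theorem 3.2.** *If $f\in\mathcal A_{k,m}$, then $\operatorname{grk}f\le km$.*

*Proof.* Suppose that $\rho>km$. Start from $(\{0\},O\times\mathbb R)$, which has level $0$, and apply Lemma 3.1 $m$ times. Each step increases the dimension by at most $k$. We reach level $m$ with $\dim W\le km<\rho$, contrary to the lemma. □

**Remark 3.3.** By Lemma 2.2 a), a PH function belongs to $\mathcal A_{k,m}$ exactly when it has a lower exhauster consisting of sets of dimension at most $k-1$ and an upper exhauster consisting of sets of dimension at most $m-1$. So Theorem 3.2 restricts any conversion of exhausters in the sense of [4]. If $f$ has such a lower exhauster, then each of its upper exhausters contains a set of dimension at least $(\operatorname{grk}f)/k-1$.

## 4. Values of ratio games

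Let $P\subset\mathbb R^m$ and $Q\subset\mathbb R^k$ be compact convex sets which linearly span these spaces. Let $R\in\mathbb R^{m\times k}$ satisfy $p^\top Rq>0$ on $P\times Q$. For $X\in\mathbb R^{m\times k}$ put
$$g_X(p,q)=\frac{p^\top Xq}{p^\top Rq},\qquad v(X)=\max_{p\in P}\min_{q\in Q}g_X(p,q)=\min_{q\in Q}\max_{p\in P}g_X(p,q).\tag{4}$$
A saddle point exists: apply the bilinear minimax theorem to $X-tR$, with $t$ chosen so that the value of that game is zero. Note that $v(X+tR)=v(X)+t$.

An *$m\times k$ game function* is a function $f(x)=v(Tx)$, where $T:\mathbb R^n\to\mathbb R^{m\times k}$ is linear and the map $M(x,t)=Tx+tR$ is onto. The usual value of a matrix game is obtained when $P,Q$ are the standard simplices and all entries of $R$ equal $1$.

**Proposition 4.1.** *An $m\times k$ game function $f$ is Lipschitz and $\mathcal L_k$-subdifferentiable, and $-f$ is $\mathcal L_m$-subdifferentiable. In particular $f\in\mathcal A_{k,m}$.*

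*Proof.* The linear functions $x\mapsto g_{Tx}(p,q)$ have bounded norms, so $f$ is Lipschitz. For fixed $p$, the vectors $q/(p^\top Rq)$, $q\in Q$, form a compact subset of an affine hyperplane of $\mathbb R^k$. Hence $\min_qg_{Tx}(p,q)$ is $\mathcal L_k$-subdifferentiable by Lemma 2.2 a), and so is the maximum over $p$. The second formula in (4) treats $-f$. □

**Proposition 4.2.** *Every $k\times k$ game function has generic rank $k^2$. If $km\ne2$, then some $m\times k$ game function has generic rank $km$.*

*Proof.* If $(p,q)$ and $(p',q')$ are saddle points for $X$ and $X'$, then
$$g_{X'-X}(p,q')\le v(X')-v(X)\le g_{X'-X}(p',q).$$
Suppose that saddle points can be selected continuously on a nonempty open set $\mathcal O$ of matrices. Then $v$ is differentiable on $\mathcal O$, with gradient $pq^\top/(p^\top Rq)$.

Suppose also that on each nonempty open subset of $\mathcal O$ the selected pairs fill a product of two spanning sets. Then the gradients on each such subset span $\mathbb R^{m\times k}$. Since $F=v\circ M$ and $M$ is onto, we get $\operatorname{rk}f\ge km$ on a nonempty open set, and Theorem 3.2 gives $\operatorname{grk}f=km$. It remains to find such a selection.

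$1^0$. Let $k=m$. As $g_X$ is unchanged by scaling $p$ and $q$, we may use unit vectors in the cones generated by $P$ and $Q$. These cones have interior points. Let $\mathcal O$ consist of the matrices $X=Y+tR$, where $Y$ has rank $k-1$ and $p^\top Y=0$, $Yq=0$ for interior unit vectors $p,q$ of the cones. Then $(p,q)$ is a saddle point and $t=v(X)$.

The adjugate of $Y$ is a nonzero multiple of $qp^\top$, and $p^\top Rq\ne0$. So $t$ is a simple root of $s\mapsto\det(X-sR)$. It follows that $\mathcal O$ is open and that $(p,q)$ depends continuously on $X$.

Given unit vectors $(p',q')$ near $(p,q)$, take matrices $G_1,G_2$ near the identity with $G_1p'=p$ and $G_2q'=q$. Then $(p',q')$ is the pair selected at the nearby matrix $G_1^\top YG_2+tR$.

$2^0$. Let $m>k$ and $m\ge3$. Take $P=\{(1,u)\mid\|u\|\le1\}$, $Q=\{(1,w)\mid\|w\|\le1\}$ and $p^\top Rq=p_1q_1$. In terms of the blocks of $X$,
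$$g_X=\alpha+\langle c,w\rangle+\langle u,b+Sw\rangle.$$
If the $(m-1)\times k$ matrix $(b\ S)$ has rank $k$, then $\langle c,w\rangle+\|b+Sw\|$ is smooth and strictly convex in $w$. Its minimizer $w$ on the unit ball is then unique and continuous in $X$.

Let $\mathcal O$ be the open set where this rank condition holds and $\|w\|<1$. It contains the matrices with $c=0$ for which $(b\ S)$ has orthonormal columns. On $\mathcal O$ put $u=(b+Sw)/\|b+Sw\|$. Then $c+S^\top u=0$, so $(u,w)$ is a saddle point.

Any nearby $(u',w')$ with $\|u'\|=1$ is selected at the nearby matrix obtained by replacing $b,c$ with
$$b'=\|b+Sw\|u'-Sw',\qquad c'=-S^\top u'.$$
The vectors $(1,w')$ span $\mathbb R^k$. Since $m\ge3$, the vectors $(1,u')$ span $\mathbb R^m$.

The case $k>m$ follows by symmetry, because $f^\vee$ is a game function of the transposed game. □

The exception $km=2$ is necessary. In that case $\operatorname{Rk}f\le2$ by Theorem 6.1 below. A PH function of one variable is linear on each half-line, so $\operatorname{grk}f=1$.

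## 5. Functions of maximal generic rank

**Theorem 5.1.** *If $f\in\mathcal A_{k,m}$ and $\operatorname{grk}f=km$, then $f$ is an $m\times k$ game function.*

*Proof.* We use Section 3 with $\rho=km$, and abbreviate $U_{A_i}$, $V_{B_j}$ to $U_i$, $V_j$.

*Step 1. All lower and upper sets lie in one space of dimension $km$.* Starting from level $0$, Lemma 3.1 can be applied $m$ times, since before each step the dimension is at most $k(m-1)<\rho$. We get lower sets $A_1,\dots,A_m$ such that $W=U_1+\dots+U_m$ has level $m$ in some window. Thus $\dim W\ge km$, so the sum is direct and $\dim U_i=k$.

By (3), every upper set $B$, active or not, meets every $A_i$. Since $\dim V_B\le m$,
$$V_B=\bigoplus_{i=1}^m(V_B\cap U_i),\qquad\dim(V_B\cap U_i)=1.\tag{5}$$
By symmetry there are upper sets $B_1,\dots,B_k$ whose spans form a direct sum of dimension $km$. By (5) this sum is $W$, and every lower set $A$ satisfies
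$$U_A=\bigoplus_{j=1}^k(U_A\cap V_j),\qquad\dim(U_A\cap V_j)=1.\tag{6}$$

*Step 2. A tensor product structure on $W$.* Put $W_i=\sum_{h\ne i}U_h$. By (5), $W_i$ has level $m-1$ in every window. Apply Lemma 3.1 to $W_1,\dots,W_m$ in turn, each time inside the window $\Omega'$ obtained previously. Let $A_0$ be active in the last window, and hence in all of them.

Each space $W_i+U_0$ then has level $m$ in some window, so its dimension is at least $km$. Therefore $W=W_i\oplus U_0$ for all $i$. This means that the projection $\pi_i:W\to U_i$ along $W_i$ maps $U_0$ isomorphically onto $U_i$.

Fix an isomorphism $\iota:\mathbb R^k\to U_0$ and define
$$p\otimes q=\sum_{i=1}^mp_i\,\pi_i(\iota q),\qquad p\in\mathbb R^m,\ q\in\mathbb R^k.$$
This identifies $W$ with $\mathbb R^m\otimes\mathbb R^k$. An upper set $B$ contains a point $\iota q\ne0$ of $A_0$, and by (5) all the components $\pi_i(\iota q)$ belong to $V_B$. Thus $V_B=\mathbb R^m\otimes q_B$ for a unit vector $q_B$.

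By symmetry there is an upper set $B_0$ whose span is complementary in $W$ to the sum of any $k-1$ of the spaces $V_1,\dots,V_k$. So the vectors $q_{B_1},\dots,q_{B_k}$ form a basis, and $q_{B_0}=\sum_jc_jq_{B_j}$ with all $c_j\ne0$. A lower set $A$ contains a point $p\otimes q_{B_0}\ne0$ of $B_0$, and by (6) all its components $c_j\,p\otimes q_{B_j}$ belong to $U_A$. Thus $U_A=p_A\otimes\mathbb R^k$ for a unit vector $p_A$.

*Step 3. A minimax identity for all matrices.* Define a linear map $M:\mathbb R^{n+1}\to\mathbb R^{m\times k}$ by $p^\top M(z)q=\langle p\otimes q,z\rangle$. It is onto. Write $M(x,t)=Tx+tR$, and define $g_X$ as in (4) wherever the denominator is nonzero.

The nonempty set $A\cap B$ lies in $\Pi$ and in the line $U_A\cap V_B=\mathbb R(p_A\otimes q_B)$. Consequently $p_A^\top Rq_B\ne0$ and
$$A\cap B=\left\{\frac{p_A\otimes q_B}{p_A^\top Rq_B}\right\}.\tag{7}$$
Let $P_0$ and $Q_0$ be the sets of all $p_A$ and all $q_B$. For $X=M(z)$, (2) and (7) give
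$$F(z)\le\sup_{p\in P_0}\inf_{q\in Q_0}g_X(p,q)\le\inf_{q\in Q_0}\sup_{p\in P_0}g_X(p,q)\le F(z).\tag{8}$$
As $M$ is onto, the two middle terms are equal for every matrix $X$. The next two steps test this equality on suitable matrices.

*Step 4. $|p^\top Rq|$ is bounded away from zero on $P_0\times Q_0$.* Otherwise $\bar p^\top R\bar q=0$ for some unit vectors $\bar p,\bar q$ in the closures of $P_0,Q_0$. Each lower or upper set is bounded, so (7) shows that $p^\top R\bar q\ne0$ for $p\in P_0$ and $\bar p^\top Rq\ne0$ for $q\in Q_0$. Put
$$X=\bar p\,\bar p^\top R-R\,\bar q\,\bar q^\top.$$
Then $X\bar q=-R\bar q$ and $\bar p^\top X=\bar p^\top R$. Hence $g_X(p,\bar q)=-1$ for $p\in P_0$, and $g_X(\bar p,q)=1$ for $q\in Q_0$. By continuity, the sup-inf in (8) is at most $-1$ and the inf-sup is at least $1$, a contradiction.

*Step 5. For $p^1,p^2\in P_0$ and $q^1,q^2\in Q_0$, the four numbers $r_{ij}=(p^i)^\top Rq^j$ have a positive product.* Suppose the product is negative. Then $p^1,p^2$ are linearly independent, and so are $q^1,q^2$. Rescaling these four vectors, which does not affect $g_X$, we arrange that $r_{11}=r_{12}=r_{21}=1$ and $r_{22}=-s<0$. There is a matrix $X$ with
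$$Xq^1=Rq^2,\quad Xq^2=-sRq^1,\quad X^\top p^1=R^\top p^2,\quad X^\top p^2=-sR^\top p^1.$$
Indeed, in bases beginning with $p^1,p^2$ and $q^1,q^2$, these conditions prescribe two columns and two rows of a bilinear form. Both prescriptions give the same common block $\begin{pmatrix}1&-s\\-s&-s\end{pmatrix}$.

For all $p\in P_0$ and $q\in Q_0$ we now have
$$g_X(p,q^1)\,g_X(p,q^2)=-s,\qquad g_X(p^1,q)\,g_X(p^2,q)=-s.$$
By Step 4, $|g_X|\le L$ on $P_0\times Q_0$ for some $L$. So the sup-inf in (8) is at most $-s/L$ and the inf-sup is at least $s/L$, again a contradiction.

*Step 6. Conclusion.* The signs of the vectors $p_A,q_B$ are still free. Fix $p^1,q^1$ with $(p^1)^\top Rq^1>0$, and choose the remaining signs so that $p^\top Rq^1>0$ and $(p^1)^\top Rq>0$ for all $p\in P_0$, $q\in Q_0$. By Steps 4 and 5, $p^\top Rq\ge\delta>0$ on $P_0\times Q_0$.

The same inequality holds on $P\times Q$, where $P,Q$ are the closed convex hulls of $P_0,Q_0$. These sets are compact, and by Steps 1 and 2 they span $\mathbb R^m$ and $\mathbb R^k$. On $P\times Q$, each inequality $g_X\ge t$ or $g_X\le t$ is equivalent to one which is linear in either variable. Hence $\inf_{Q_0}g_X(p,\cdot)=\min_Qg_X(p,\cdot)$ and $\sup_{P_0}g_X(\cdot,q)=\max_Pg_X(\cdot,q)$. It follows that $v(X)$ lies between the two middle terms of (8). Taking $z=(x,0)$ gives $f(x)=v(Tx)$. □

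Combining the theorem with Section 4, we obtain automatic regularity and an intrinsic description of the values of square games.

**Corollary 5.2.** *If $f\in\mathcal A_{k,m}$ has generic rank $km$, then $f$ is Lipschitz and $\mathcal L_k$-subdifferentiable, and $-f$ is $\mathcal L_m$-subdifferentiable.*

**Corollary 5.3.** *A function $f$ is a $k\times k$ game function if and only if $f$ and $-f$ are $\mathcal L_k$-convex and $\operatorname{grk}f=k^2$.*

## 6. The global rank

The linear forms supplied by Theorem 3.2 may change from one region to another. We now decide when their total number can be bounded.

**Theorem 6.1.** *If $(k-1)(m-1)\le2$, then the maximum of $\operatorname{Rk}f$ over $\mathcal A_{k,m}$ equals $km$. If $(k-1)(m-1)\ge3$, then $\mathcal A_{k,m}$ contains Lipschitz functions of arbitrarily large global rank.*

*Proof.* By symmetry and monotonicity of the classes, the second assertion reduces to the pairs $(2,4)$ and $(3,3)$. These are treated in Examples 6.2 and 6.3.

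The function $\max_{i\le m}\min_{j\le k}x_{ij}$ belongs to $\mathcal A_{k,m}$ by the distributive law. It equals each of its $km$ variables on some open set, so its global rank is at least $km$.

For the upper bound we may assume $k\le m$. If $k=1$, each lower set is a point and belongs to any fixed upper set, so Lemma 2.3 c) applies. There remains $k=2$ with $m\in\{2,3\}$. Let $s$ be the largest number of lower sets whose spans form a direct sum. By (3), $s\le m$.

$1^0$. *Let $s=m$.* The direct sum has dimension at most $2m$ and, by (3), contains all upper sets. Lemma 2.3 c) applies.

$2^0$. *Let $s=1$.* The spaces $U_A$ have dimension at most two and meet pairwise nontrivially. So they either lie in one three-dimensional space, which gives $\operatorname{Rk}f\le3$, or contain a common vector $w\ne0$. In the latter case, if $w\notin V_B$ for some $B$, then every $U_A$ lies in $V_B+\mathbb Rw$, and $\operatorname{Rk}f\le m+1$. Assume therefore that $w\in V_B$ for all $B$.

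Let $H_\pm=\{z\mid\pm\langle w,z\rangle>0\}$. For each sign choose an upper set $B_\pm$ such that $D_{B_\pm}$ meets $H_\pm$; if there is none, choose $B_\pm$ arbitrarily. Put $W=V_{B_+}+V_{B_-}$. By Lemma 2.3 b), it suffices to show that there is no $W$-pair.

Suppose that $(z^+,z^-)$ is one. Since $w\in W$, after a small translation both points lie in the same half-space, say $H_+$. Then the cone $D_{B_+}$ meets $H_+$, so it contains a point $y$ with $\langle w,y\rangle=\langle w,z^+\rangle$. Choose $A$ with $z^+\in C_A$. Lemma 2.3 a), applied to the $\mathbb Rw$-pair $(z^+,y)$, shows that $U_A$ is spanned by $w$ and a point of $B_+$. Thus $U_A\subset W$ and $z^-\in C_A$, which is impossible.

$3^0$. *Let $s=2$ and $m=3$.* Let $W$ be a direct sum of two spaces $U_A$, so that $\dim W\le4$. Every $V_B$ meets $W$ in dimension at least two, and every $U_A$ meets $W$ nontrivially. So all these spaces have dimension at most one modulo $W$.

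Suppose that $\operatorname{Rk}f>6$. For $i=1,2,3$ in turn, Lemma 2.3 b) gives a pair $(z_i^+,z_i^-)$ for the space $W+\operatorname{span}\{y_j\mid j<i\}$. Having found it, choose $A_i$, $B_i$ and $y_i$ with
$$z_i^+\in C_{A_i},\qquad z_i^-\in D_{B_i},\qquad y_i\in A_i\cap B_i.$$
By Lemma 2.3 a), the vectors $y_1,y_2,y_3$ are independent modulo $W$. Moreover $A_i\cup B_i\subset W+\mathbb Ry_i$, so $A_j\cap B_i\subset W$ for $i\ne j$.

The segment $A_j$ is not contained in $W$. Hence it meets $W$ in exactly one point $w_j$, and $w_j\in B_i$ for $i\ne j$. Therefore
$$\langle w_i,z_i^+\rangle>0,\qquad\langle w_j,z_i^+\rangle=\langle w_j,z_i^-\rangle<0\quad(j\ne i).$$
None of $w_1,w_2,w_3$ can thus lie on the segment joining the other two. They are non-collinear points of $\Pi$, hence linearly independent. So the three spaces $U_{A_i}=\operatorname{span}\{w_i,y_i\}$ form a direct sum, contrary to $s=2$. □

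In both examples a point $x\in\mathbb R^2$ selects one coordinate of $y\in\mathbb R^N$, as in the Boolean address function (see [1]). Here $N\ge2$ is arbitrary.

**Example 6.2.** Let $u_1,\dots,u_N$ be distinct unit vectors in $\mathbb R^2$. Put $a_i(x)=\lambda\langle u_i,x\rangle$, where $\lambda>1$ is so close to $1$ that the cones $S_i=\{x\mid a_i(x)>\|x\|\}$ are disjoint. Then the Lipschitz function
$$f(x,y)=\max\Big\{\|x\|,\ \max_i\min\{a_i(x),y_i\}\Big\}$$
belongs to $\mathcal A_{2,4}$, and $\operatorname{Rk}f\ge N$.

The formula shows that $f$ is $\mathcal L_2$-convex. Let $h(x)=\max\{\|x\|,a_1(x),\dots,a_N(x)\}$, and let $h_i$ be the same maximum with $a_i$ omitted. Then
$$f(x,y)=\min\Big\{h(x),\ \min_i\max\{h_i(x),y_i\}\Big\}.$$
Indeed, both sides equal $\operatorname{med}(\|x\|,y_i,a_i(x))$ for $x\in S_i$, and both equal $\|x\|$ outside these cones. Each term of this minimum is a sublinear function of at most three coordinates. By Lemma 2.2 a), $-f$ is $\mathcal L_4$-convex. Finally, $f$ equals each $y_i$ on some nonempty open set, which gives the bound on the rank.

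**Example 6.3.** Take $N$ lines through the origin of $\mathbb R^2$. Their complement is the union of $N$ open double sectors $S_i=-S_i$. Put $d_i(x)=\operatorname{dist}(x,\mathbb R^2\setminus S_i)$ and
$$f(x,y)=\sum_{i=1}^N\operatorname{med}\big(-d_i(x),\,y_i,\,d_i(x)\big).$$
Then $f$ and $-f$ are $\mathcal L_3^0$-subdifferentiable, and $\operatorname{Rk}f\ge N$.

The function is Lipschitz and linear-along-lines. If $x$ is in the closure $\overline S_i$, only the $i$-th term can be nonzero. Given $(x^0,y^0)$ with $x^0\in\overline S_i$, choose a one-dimensional subspace $L\subset\overline S_i\times\mathbb R$ containing $(x^0,y_i^0)$. Then $f$ is linear on the subspace $\{(x,y)\mid(x,y_i)\in L\}$, which has codimension two, and Lemma 2.2 b) applies. Again $f$ equals each $y_i$ on some nonempty open set.

## 7. $\mathcal L_k^0$-convexity and linear-along-lines functions

A minorant admitted at $x$ in the definition of $\mathcal L_k^0$-convexity is linear on $\mathbb Rx$, so its existence gives $f(x)+f(-x)\ge0$. Hence, if $f$ is $\mathcal L_k^0$-convex and $-f$ is $\mathcal L_m^0$-convex for some $m$, then $f$ is linear-along-lines. Example 6.3 shows that these stronger hypotheses still give no global bound when $k,m\ge3$. The generic bound, however, improves.

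**Theorem 7.1.** *Let $f$ be linear-along-lines and $\mathcal L_k^0$-convex. Then $f$ and $-f$ are $\mathcal L_k^0$-subdifferentiable, and*
$$\operatorname{grk}f\le k(k+1)/2.$$
*The bound is attained for $k\le3$. For each $k\ge4$ there is such a function with $\operatorname{grk}f\ge\lfloor k^2/4\rfloor$.*

*Proof.* $1^0$. *The upper bound.* Take any minorant $\min_i\langle l_i,\cdot\rangle$ admitted at $x^0$. Since $f$ is odd,
$$\min_i\langle l_i,x\rangle\le f(x)\le\max_i\langle l_i,x\rangle\quad\text{for all }x,$$
and equality holds throughout at $x^0$. This proves the subdifferentiability and shows that $f\in\mathcal A_{k,k}$. It also shows that each zero $z^0$ of $F$ is orthogonal to a set $A$ which is both a lower and an upper set. The points $z^0\pm\varepsilon e$ show that $A$ is active in both roles in every window containing $z^0$.

Suppose that $\rho>k(k+1)/2$. Repeat the proof of Theorem 3.2, always choosing such a set $A$ for a zero of $F$ in $\Omega'$. If $(W,\Omega)$ has level $j$, then $\dim(U_A\cap W)\ge j$, because $A$ is an upper set active in $\Omega$. So this step increases the dimension by at most $k-j$. We reach level $k$ with $\dim W\le k+(k-1)+\dots+1<\rho$, contrary to Lemma 3.1.

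$2^0$. *Sharpness for $k\le3$.* For $k=1$ take a linear function. For $k=2$ take $x_1^3/\|x\|^2$ on $\mathbb R^2$, to which Lemma 2.2 b) applies on every line through the origin. The derivative of its gradient with respect to the polar angle is $-2\cos3\theta\,(-\sin\theta,\cos\theta)$. So on no open set do the gradients lie on a line, and the generic rank is $3$.

For $k=3$ take the middle eigenvalue $\lambda_2(X)$ of a real symmetric $3\times3$ matrix. It is Lipschitz and linear-along-lines. The quadratic form of $X-\lambda_2(X)I$ vanishes on some plane $S$. The matrices whose form restricts to $S$ as a multiple $c\|\cdot\|^2$ make up a subspace of codimension two containing $X$. On this subspace $\lambda_2=c$ by the Courant–Fischer formulas, so Lemma 2.2 b) applies.

At a matrix with simple spectrum the gradient of $\lambda_2$ is $uu^\top$, where $u$ is the corresponding unit eigenvector. These gradients span a space of dimension six as $u$ ranges over any nonempty open part of the sphere.

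$3^0$. *The lower bound for $k\ge4$.* Put $r=\lfloor k/2\rfloor$ and $s=k-r$. By Proposition 4.2 there is a game function $h\in\mathcal A_{r,s}$ with local rank at least $rs$ on a nonempty open set. Adding a linear function, we may assume that $h>0$ somewhere in this set. Define
$$f(\xi,y)=\operatorname{med}(0,h(y),\xi)\quad(\xi\ge0),\qquad f(\xi,y)=-f(-\xi,-y)\quad(\xi<0).$$
This function is Lipschitz and linear-along-lines, and it vanishes on the hyperplane $\xi=0$. It equals $h(y)$ where $0<h(y)<\xi$, so $\operatorname{grk}f\ge rs=\lfloor k^2/4\rfloor$.

Let $\xi^0>0$ and let $y^0$ be arbitrary. Proposition 4.1 gives
$$\min_{i\le r}\langle l_i,\cdot\rangle\le h\le\max_{j\le s}\langle l'_j,\cdot\rangle,$$
with equalities at $y^0$. By (3), the vectors $l_i,l'_j$ span a space of dimension at most $k-1$. For $y$ orthogonal to this space,
$$f(\lambda\xi^0,\lambda y^0+y)=\lambda f(\xi^0,y^0).$$
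This holds first for $\lambda\ge0$, and then for all $\lambda$ since $f$ is odd. Thus every point lies in a subspace of codimension at most $k-1$ on which $f$ is linear, and Lemma 2.2 b) completes the proof. □

We have not determined the exact maximum of the generic rank in Theorem 7.1 for $k\ge4$.
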